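\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathbb L}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Weierstrass-Type Maximum Principle for Stochastic Differential Systems with Extended Mixed Delays and Unbounded Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
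We study the optimal control of a stochastic differential equation with point delay, extended distributed delay and extended noisy memory in both the state and the control. The kernels are bounded and may be random, the control domain is a Borel set, and the data are $C^1$ in the state and memory variables with standard growth. For large controls, the diffusion is assumed linear and the running reward quadratic, up to lower-order terms. We show that a needle variation of width $\eps$ and height of order $\eps^{-1/2}$ acts in the limit as a centred jump, followed one delay later by a conditionally Gaussian jump. This yields a necessary condition of Weierstrass type. On unbounded domains it does not follow from the first-order condition of Li and Shi together with Peng's inequality. For asymptotically conic domains, which include all convex ones, we compute the best limiting gain of these needles exactly. We also prove the solvability of the adjoint equation, which Li and Shi assume. In two examples the new condition is necessary and sufficient for the zero control to be optimal.

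\section{Introduction}

The stochastic maximum principle describes an optimal control through an adjoint process and a Hamiltonian. On a convex control domain, small perturbations of the control give a variational inequality. Peng \cite{P90} removed convexity by means of needle variations, and found that a second adjoint process is needed when the control enters the diffusion; see also \cite{YZ99}.

For \emph{stochastic delay differential equations} (SDDEs, in short), Chen and Wu \cite{CW10} treated convex domains. Their adjoint equation is an \emph{anticipated backward stochastic differential equation} (ABSDE, in short) in the sense of \cite{PY09}. Nonconvex domains were studied by Meng and Shi \cite{MS}, Guatteri and Masiero \cite{GM}, and Meng, Shi, Wang and Zhang \cite{MSWZ}. The last paper rewrites the variational equations as \emph{stochastic Volterra integral equations} (SVIEs, in short). It builds on Yong's theory of backward SVIEs (BSVIEs) \cite{Y08} and on the spike variations of Wang and Yong \cite{WY}. Hamaguchi \cite{H25} treated singular kernels. Noisy memory of the state was introduced by Dahl, Mohammed, \O ksendal and R\o se \cite{DMOR}. Li and Shi \cite{LS} added noisy memory of the control, which leads to the following model.

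Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\F_t)_{t\ge0}$. Let $\delta>0$, and let $U\subset\R^m$ be a nonempty Borel set. Consider
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=b(t,X(t),w(t))dt+\sigma(t,X(t),w(t))dW(t),\quad t\in[0,T],\\
x(t)&=\xi(t),\quad u(t)=\varsigma(t),\quad t\in[-\delta,0],
\end{aligned}\right.
\end{equation}
with the reward
\begin{equation}\label{reward}
J(u)=\E\Big[\int_0^Tl(t,X(t),w(t))dt+h(X(T))\Big].
\end{equation}
Here $x\in\R^n$, $X=(x,y,z,\kappa,\nu,\lambda)$, $w=(u,\mu)$, and
\begin{align*}
y(t)&=x(t-\delta),& z(t)&=\int_0^t\phi_1(t,s)x(s)ds,& \kappa(t)&=\int_0^t\psi_1(t,s)x(s)dW(s),\\
\mu(t)&=u(t-\delta),& \nu(t)&=\int_0^t\phi_2(t,s)u(s)ds,& \lambda(t)&=\int_0^t\psi_2(t,s)u(s)dW(s).
\end{align*}
The set $\mathcal U_{ad}$ consists of the progressive, square-integrable, $U$-valued processes with initial path $\varsigma$. A positive initial time would change only the notation.

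\medskip
\noindent{\bf Problem (P).} Maximize $J$ over $\mathcal U_{ad}$.
\medskip

The main theorem of \cite{LS}, Theorem 4.1 there, is a first-order condition for convex $U$. It assumes that an adjoint BSVIE with Malliavin derivatives has a solution. The solvability of that equation and the general maximum principle are left open.

In the general maximum principles cited above, the height of the needle does not grow as its width $\eps$ shrinks. The state then moves by $O(\sqrt\eps)$, so only the behaviour of the data near the optimal trajectory is seen. When $U$ is unbounded, a second scale is available. A needle of height $\eps^{-1/2}$ has bounded energy, and it moves the noisy memory $\lambda$ by an amount of order one. This happens even if $\sigma$ does not contain the control.

Related effects of unbounded volatility are known. They include the face-lifting of Markovian value functions, surveyed by Pham \cite{Ph05}, and the concavification of utilities in portfolio theory \cite{C00,R13}. These are the closest precedents of our idea. We know of no corresponding maximum principle. The contributions of this paper are as follows.

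(1) \emph{A new maximum condition.} Under the assumptions (A1)--(A2) of Section 2, every optimal control satisfies
\begin{equation}\label{intro}
\max_\alpha\ \hat\E\,\mathcal E\Big(t,\int_0^1\alpha\,d\beta^0,\int_0^1\alpha\,d\beta^1\Big)=0,\qquad\text{a.e. }t,\ \text{a.s.}
\end{equation}
(Theorem \ref{SMP}). Here $\mathcal E$ is the accumulated Weierstrass excess of the Hamiltonian in the \emph{state and memory} variables after two finite jumps, net of their cost. The processes $\beta^0,\beta^1$ are independent auxiliary Brownian motions, and $\alpha$ is adapted to $\beta^0$ with values in the asymptotic cone of $U$. No convexity, second derivatives or continuity in the control is required. The condition is empty for bounded $U$.

(2) \emph{The condition is exact at its scale.} If $U$ is also asymptotically conic, then for any admissible control the expectation of the supremum in \eqref{intro} equals the best limiting gain of these needles (Theorem \ref{gain}). For comparison we prove Peng's inequality for \eqref{state} under the second-order assumption (A4); it is the expected counterpart of \cite{MSWZ,WY}. Section 6 shows that adding \eqref{intro} makes the maximum principle strictly stronger.

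(3) \emph{The adjoint equation is solved.} Under (A1), the BSVIE of \cite{LS} has a unique adapted M-solution. Our adjoint pair satisfies an ABSDE without the kernel restrictions of \cite[Theorem 5.1]{LS}. It agrees with the pair of \cite{LS} when $\phi_1$ is deterministic (Theorem \ref{ABSDE}).

Section 2 contains the assumptions and two preliminary results. Section 3 rewrites the system as an SVIE. Section 4 proves the maximum principle and a verification theorem. Section 5 treats the adjoint equation of \cite{LS}. Applications are given in Section 6, and Section 7 concludes.

We write $\E_t=\E[\,\cdot\,|\F_t]$. Gradients are column vectors, and $C$ denotes a constant that may change from line to line.

\section{Problem statement and preliminaries}

The first assumption below is in force throughout. The others are invoked when needed.

\medskip
{\bf(A1)} The kernels $\phi_i(t,s),\psi_i(t,s)$ are bounded and jointly measurable, for the Borel $\sigma$-field in $t$ and the progressive $\sigma$-field in $(s,\omega)$. The initial paths are deterministic, $\xi$ is continuous, and $\varsigma$ is $U$-valued and square integrable. The maps $b,\sigma,l$ are progressive$\,\otimes\,$Borel measurable, and $h$ is $\F_T\otimes\,$Borel measurable. All four are $C^1$ in $X$, and
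\begin{gather*}
|b_X|+|\sigma_X|+|h(0)|\le C,\qquad |h_X|\le C(1+|X|),\\
|b|+|\sigma|+|l_X|+|l|^{1/2}\le C(1+|X|+|w|).
\end{gather*}

{\bf(A2)} There are bounded progressive matrix processes $S_0,S_1,\mathbf R$, with $\mathbf R$ symmetric, such that for each $\eta>0$ there is a constant $C_\eta$ with
\[
|\sigma(t,0,w)-S_0(t)u-S_1(t)\mu|\le\eta|w|+C_\eta,\qquad
|l(t,0,w)+\tfrac12\ip{\mathbf R(t)w}{w}|\le\eta|w|^2+C_\eta
\]
for all $(t,\omega)$ and $w\in U^2$. The two diagonal $m\times m$ blocks of $\mathbf R$ are called $R_0,R_1$.

\medskip
{\bf(A3)} $U$ is convex, $b,\sigma,l$ are $C^1$ in $(X,w)$, $|b_w|+|\sigma_w|\le C$, and $|l_w|\le C(1+|X|+|w|)$.

\medskip
{\bf(A4)} $b,\sigma,l,h$ are $C^2$ in $X$ with bounded second derivatives. Either $b,\sigma$ are uniformly Lipschitz in $w$, or the reference control $u^*$ satisfies $\E\int_{-\delta}^T|u^*|^4dt<\infty$.

\begin{remark}
The setting of \cite{LS}, namely convex $U$ and its hypothesis (H3.1), satisfies (A1)--(A3) with $S_0=S_1=0$ and $\mathbf R=0$. Here we take the kernels of \cite{LS} to be bounded, as the estimates of that paper do. Assumptions (A1)--(A2) also allow linear dynamics and quadratic rewards.
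\end{remark}

The \emph{asymptotic cone} of $U$ is
\[
U^\infty=\{e\in\R^m:\ \dist(e,\rho U)\to0\text{ as }\rho\downarrow0\}.
\]
It is a closed cone containing $0$. We call $U$ \emph{asymptotically conic} if $\dist(v,U^\infty)=o(|v|)$ as $|v|\to\infty$ in $U$. Cones and lattices have this property. So does a convex set, for which $U^\infty$ is the recession cone of its closure.

Let $\m$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Put $\|F\|_r^r=\E\int|F|^rd\m$, and let $\LL^r$ be the space of progressive processes for which this is finite. Objects depending on a parameter are taken in jointly measurable versions \cite{SY78}.

For $\zeta\in L^2(\F_T)$, let $\D\zeta$ be the integrand in $\zeta=\E\zeta+\int_0^T\D_t\zeta\,dW(t)$. By the generalized Clark--Ocone formula \cite{AOPU}, $\D_t\zeta$ is the conditional Malliavin derivative $\E_t[D_t\zeta]$ used in \cite{DMOR,LS}. It\^o's isometry gives, for square-integrable progressive $g$,
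\begin{equation}\label{iso}
\E\int_0^T|\D_t\zeta|^2dt\le\E|\zeta|^2,\qquad
\E\Big\langle\zeta,\int_0^Tg\,dW\Big\rangle=\E\int_0^T\ip{\D_t\zeta}{g(t)}dt.
\end{equation}

\begin{proposition}\label{back}
Let $Y\mapsto g^Y$ be a linear map from $\LL^2$ to measurable random fields on $\{t<s\}$, with $\E\int_0^s|g^Y(t,s)|^2dt\le C\E|Y(s)|^2$ for $\m$-a.e.\ $s$. For each $f\in\LL^2$ there is a unique $Y\in\LL^2$ such that
\[
Y(t)=f(t)+\E_t\int_{(t,T]}g^Y(t,s)\m(ds).
\]
\end{proposition}

\begin{proof}
The right side maps $\LL^2$ into the closed subset $\{Y:Y(T)=f(T)\}$. If $Y$ is the difference of two elements of this subset, then $g^Y(\cdot,T)=0$. For $c>0$, the Cauchy--Schwarz inequality gives
\[
\E\int_0^Te^{ct}\Big|\int_t^Tg^Y(t,s)ds\Big|^2dt
\le\frac1c\E\int_0^T\!\!\int_t^Te^{cs}|g^Y(t,s)|^2ds\,dt
\le\frac Cc\E\int_0^Te^{cs}|Y(s)|^2ds.
\]
For large $c$ the map is therefore a contraction on this subset.
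\end{proof}

For $\tau\in(0,T)$ and $0<\eps<\delta$, put $I_\eps=(\tau,\tau+\eps]\cup(\tau+\delta,\tau+\delta+\eps]$. Let $\mathcal K_\eps$ be generated by $\F_\tau$ and the increments of $W$ within each of these two intervals.

\begin{lemma}\label{mix}
If $1\le r<\infty$ and $\zeta\in L^r(\F_T)$, then $\E[\zeta|\mathcal K_\eps]\to\E_\tau\zeta$ in $L^r$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
By density we may take $\zeta$ to be a bounded Lipschitz function of finitely many values of $W$. Let $\zeta_\eps$ be the same function of $W^\eps=\int_0^\cdot\one_{I_\eps^c}dW$. Then $\zeta_\eps\to\zeta$ in $L^r$. The process $W^\eps$ equals $W$ on $[0,\tau]$ and is independent of the increments within $I_\eps$. Hence $\E[\zeta_\eps|\mathcal K_\eps]=\E_\tau\zeta_\eps$, and the claim follows.
\end{proof}

\section{From the SDDE to an SVIE}

As in \cite{MSWZ,LS}, we pass to a Volterra equation. We transform the state equation itself and do not interchange integrals, so the kernels stay adapted. Put $B=(b,x,u)$ and $\Sigma=(\sigma,x,u)$. For $s<t$ and $c=(c_1,c_2,c_3)\in\R^n\times\R^n\times\R^m$, define
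\begin{align*}
K(t,s)c&=\big(c_1,\ \one_{t>s+\delta}c_1,\ \phi_1(t,s)c_2,\ 0,\ \phi_2(t,s)c_3,\ 0\big),\\
L(t,s)c&=\big(c_1,\ \one_{t>s+\delta}c_1,\ 0,\ \psi_1(t,s)c_2,\ 0,\ \psi_2(t,s)c_3\big).
\end{align*}
Set $K=L=0$ for $s\ge t$, and
\[
\I[f,g](t)=\int_0^tK(t,s)f(s)ds+\int_0^tL(t,s)g(s)dW(s).
\]
Let $r\in\{2,4\}$, and let $f,g$ vanish outside a deterministic set of length $\ell$. The H\"older and Burkholder--Davis--Gundy inequalities give
\begin{equation}\label{BDG}
\E|\I[f,g](t)|^r\le C\ell^{r-1}\E\int_0^t|f|^rds+C\ell^{r/2-1}\E\int_0^t|g|^rds.
\end{equation}
With $X_0(t)=(\xi(0),\xi((t-\delta)\wedge0),0,0,0,0)$, system \eqref{state} is the case $F=0$ of
\begin{equation}\label{SVIE}
X=X_0+F+\I[B(\cdot,X,w),\Sigma(\cdot,X,w)].
\end{equation}

\begin{proposition}\label{forward}
For $u\in\mathcal U_{ad}$ and $F\in\LL^2$, equation \eqref{SVIE} has a unique solution $X^{u,F}\in\LL^2$. It lies in $\LL^4$ if $F\in\LL^4$ and $\E\int_{-\delta}^T|u|^4dt<\infty$. If $F-F'\in\LL^r$ with $r\in\{2,4\}$, then for $\m$-a.e.\ $t$
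\begin{equation}\label{stab}
\E|X^{u,F}(t)-X^{u,F'}(t)|^r\le C\E|F(t)-F'(t)|^r+C\E\int_0^t|F-F'|^rds,
\end{equation}
with $C$ independent of $u$. If $F=F'$ on $[0,\theta]$ for a stopping time $\theta$, then $X^{u,F}=X^{u,F'}$ on $[0,\theta]$.
\end{proposition}

\begin{proof}
By \eqref{BDG} with $\ell=T$, the right side of \eqref{SVIE} is a contraction for the norm $(\E\int_0^Te^{-ct}|X|^rdt)^{1/r}$ when $c$ is large. The equation then determines $X(T)$. The same contraction, applied to the equation for the difference of two solutions, shows that this difference lies in $\LL^r$. Gronwall's inequality now gives \eqref{stab}. The last assertion follows from Gronwall's inequality and the identity $\one_{t\le\theta}\I[f,g](t)=\one_{t\le\theta}\I[f\one_{[0,\theta]},g\one_{[0,\theta]}](t)$.
\end{proof}

We call the last property \emph{causality}. Fix $u^*\in\mathcal U_{ad}$, not necessarily optimal. Write $X^u=X^{u,0}$, $X^F=X^{u^*,F}$ and $X^*=X^{u^*,0}$. Derivatives written without state and control arguments are evaluated at $(X^*,w^*)$. Put
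\[
\Gamma(F)=\int_0^Tl(t,X^F,w^*)dt+h(X^F(T)).
\]
By (A1) and \eqref{stab},
\begin{equation}\label{Glip}
\E|\Gamma(F)-\Gamma(F')|\le C(1+\|F\|_2+\|F'\|_2)\|F-F'\|_2.
\end{equation}

A \emph{needle at $(\tau,\eps)$} is a control $u\in\mathcal U_{ad}$ equal to $u^*$ outside $(\tau,\tau+\eps]$, where $\eps<\delta$. It changes $w$ only on $I_\eps$. For a coefficient $f$, put
\begin{align*}
\Delta_0^uf(s)&=f(s,X^*(s),u(s),\mu^*(s))-f(s,X^*(s),w^*(s)),\\
\Delta_1^uf(s)&=f(s+\delta,X^*(s+\delta),u^*(s+\delta),u(s))-f(s+\delta,X^*(s+\delta),w^*(s+\delta)).
\end{align*}
Sums over $i$ run over $\{0,1\}$. \emph{At times later than $T-\delta$, all terms with $i=1$ are omitted.} We always take $\tau\ne T-\delta$, and $\eps$ so small that $T\notin I_\eps$.

\begin{lemma}\label{needle}
Let $u$ be a needle at $(\tau,\eps)$, let $r\in\{2,4\}$, and suppose that
\[
d_r^{\,r}:=\eps^{r/2-1}\sum_i\E\int_\tau^{\tau+\eps}\big(|\Delta_i^uB|^r+|\Delta_i^u\Sigma|^r\big)ds<\infty.
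\]
Then $\E|X^u(t)-X^*(t)|^r\le Cd_r^{\,r}$ for $\m$-a.e.\ $t$. Moreover, $X^u=X^F$ for some $F$ satisfying
\begin{equation}\label{Fbar}
\|F-\bar F\|_r\le C\sqrt\eps\,d_r,\qquad
\bar F(t):=\sum_i\int_\tau^{\tau+\eps}L(t,s+i\delta)\Delta_i^u\Sigma(s)\,dW(s+i\delta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathcal N(X)=\I[B(\cdot,X,w)-B(\cdot,X,w^*),\Sigma(\cdot,X,w)-\Sigma(\cdot,X,w^*)]$. Let $F=\mathcal N(X^u)$ and $F^*=\mathcal N(X^*)$. Then $X^u=X^F$ and $X^*=X^{u,-F^*}$. By \eqref{BDG} with $\ell=2\eps$ we have $\E|F^*(t)|^r\le Cd_r^{\,r}$, so \eqref{stab} gives the first claim.

The integrands of $F-F^*$ are bounded by $C|X^u-X^*|\one_{I_\eps}$, and $F^*-\bar F$ is the drift part of $F^*$. By \eqref{BDG}, both differences have norm at most $C\sqrt\eps\,d_r$.
\end{proof}

\section{The optimal control problem with extended mixed delays}

For $t<T$ define
\[
H(t,X,w)=l(t,X,w)+\ip{\mathbf p(t)}{B(t,X,w)}+\ip{\mathbf q(t)}{\Sigma(t,X,w)},
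\]
and set $H(T,X,w)=h(X)$. The adjoint equation, a linear BSVIE of the type in \cite{Y08}, is
\begin{equation}\label{adj}
\begin{gathered}
Y(t)=H_X(t,X^*(t),w^*(t)),\\
\mathbf p(t)=\E_t\int_{(t,T]}K(s,t)^\top Y(s)\m(ds),\qquad
\mathbf q(t)=\int_{(t,T]}L(s,t)^\top\D_tY(s)\m(ds).
\end{gathered}
\end{equation}
By \eqref{iso}, Proposition \ref{back} applies to
\[
g^Y(t,s)=B_X(t)^\top K(s,t)^\top Y(s)+\Sigma_X(t)^\top L(s,t)^\top\D_tY(s).
\]
Thus \eqref{adj} has a unique solution $Y\in\LL^2$, and $\mathbf p,\mathbf q$ are square integrable.

Let $p,q$ be the first $n$ components of $\mathbf p,\mathbf q$. The usual Hamiltonian is $\mathcal H=l+\ip pb+\ip q\sigma$, with $\mathcal H(T,\cdot)=h$. From the form of $K$ and $L$, we have $H=\mathcal H+\ip{k_1}x+\ip{k_2}u$, where
\begin{equation}\label{k}
\begin{aligned}
k_1(t)&=\int_{(t,T]}\big\{\phi_1(s,t)^\top\E_t\mathcal H_z(s)+\psi_1(s,t)^\top\D_t\mathcal H_\kappa(s)\big\}\m(ds),\\
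k_2(t)&=\int_{(t,T]}\big\{\phi_2(s,t)^\top\E_t\mathcal H_\nu(s)+\psi_2(s,t)^\top\D_t\mathcal H_\lambda(s)\big\}\m(ds).
\end{aligned}
\end{equation}
The Weierstrass excess in the variable $X$ is
\[
\mathcal W(t,X)=H(t,X,w^*(t))-H(t,X^*(t),w^*(t))-\ip{Y(t)}{X-X^*(t)}.
\]

\begin{lemma}\label{increment}
For $F\in\LL^2$ and $u\in\mathcal U_{ad}$,
\begin{align}
\E[\Gamma(F)-\Gamma(0)]&=\E\int\big\{\ip YF+\mathcal W(t,X^F)\big\}d\m,\label{incF}\\
J(u)-J(u^*)&=\E\int\mathcal W(t,X^u)d\m+\E\int_0^T\big\{H(t,X^u,w)-H(t,X^u,w^*)\big\}dt.\label{incu}
\end{align}
Moreover, $\E\int|\mathcal W(t,X)|d\m=o(\|X-X^*\|_2)$ as $X\to X^*$ in $\LL^2$.
\end{lemma}

\begin{proof}
Let $X=X^{u,F}$, and let $f,g$ be the increments of $B,\Sigma$ from $(X^*,w^*)$ to $(X,w)$. Then $X-X^*-F=\I[f,g]$. By \eqref{iso} and Fubini's theorem,
\[
\E\int\ip Y{X-X^*-F}d\m=\E\int_0^T\big(\ip{\mathbf p}f+\ip{\mathbf q}g\big)dt.
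\]
Insert $l=H-\ip{\mathbf p}B-\ip{\mathbf q}\Sigma$ in the increment of the reward. Taking $u=u^*$ gives \eqref{incF}, and taking $F=0$ gives \eqref{incu}.

Finally, $|\mathcal W(t,X)|\le|X-X^*|\int_0^1|H_X(t,X^*+s(X-X^*),w^*)-Y|ds$. The last factor tends to zero in measure. It is bounded by $C|X-X^*|$ plus a fixed element of $\LL^2$, so it tends to zero in $\LL^2$.
\end{proof}

\subsection{Stochastic maximum principle}

Assume (A2). For $a=(a_0,a_1)\in\R^m\times\R^m$, define $G^\tau a=G_0^\tau a_0+G_1^\tau a_1$ by
\[
G_0^\tau(t)a_0=L(t,\tau)\big(S_0(\tau)a_0,0,a_0\big),\qquad
G_1^\tau(t)a_1=L(t,\tau+\delta)\big(S_1(\tau+\delta)a_1,0,0\big).
\]
In $X^{G^\tau a}$ the control $u^*$ is kept. The state jumps by $S_0(\tau)a_0$ at $\tau$ and by $S_1(\tau+\delta)a_1$ at $\tau+\delta$, and $\psi_2(t,\tau)a_0$ is added to $\lambda(t)$ for $t>\tau$. The process $G_i^\tau$ is bounded, is $\F_{\tau+i\delta}$-measurable, and vanishes on $[0,\tau+i\delta]$. Put
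\begin{gather}
R(\tau)=R_0(\tau)+\E_\tau[R_1(\tau+\delta)]\one_{\tau<T-\delta},\qquad
\Phi(\tau,a)=\E_\tau[\Gamma(G^\tau a)-\Gamma(0)],\notag\\
\mathcal E(\tau,a)=\E_\tau\int\mathcal W(t,X^{G^\tau a}(t))\m(dt)-\tfrac12\ip{R(\tau)a_0}{a_0}.\label{excess}
\end{gather}

For $A\in\F_\tau$, causality gives $X^{\one_AG^\tau a}=\one_AX^{G^\tau a}+\one_{A^c}X^*$. Hence \eqref{incF} implies
\begin{equation}\label{EPhi}
\mathcal E(\tau,a)=\Phi(\tau,a)-\E_\tau\int\ip Y{G^\tau a}d\m-\tfrac12\ip{R(\tau)a_0}{a_0}.
\end{equation}
In the same way, \eqref{stab} implies $\E_\tau\int|X^{G^\tau a}-X^{G^\tau a'}|^2d\m\le C|a-a'|^2$. By the conditional Cauchy--Schwarz inequality, there is $\Xi\in L^2(\F_\tau)$ with
\begin{equation}\label{Elip}
|\Phi(\tau,a)-\Phi(\tau,a')|+|\mathcal E(\tau,a)-\mathcal E(\tau,a')|\le C(\Xi+|a|+|a'|)|a-a'|.
\end{equation}
Extending from rational $a$, we choose versions for which \eqref{Elip} holds for all $a,a'$ outside one null set.

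Let $\beta^0,\beta^1$ be independent Brownian motions on an auxiliary space with expectation $\hat\E$. Let $\mathcal A$ be the set of bounded $U^\infty$-valued processes on $[0,1]$ that are progressive for the filtration of $\beta^0$. Define
\begin{equation}\label{G}
a[\alpha]=\Big(\int_0^1\alpha\,d\beta^0,\int_0^1\alpha\,d\beta^1\Big),\qquad
\mathcal G(\tau)=\sup_{\alpha\in\mathcal A}\hat\E\,\mathcal E(\tau,a[\alpha])\in[0,\infty].
\end{equation}
Given $\beta^0$, the second component of $a[\alpha]$ is centred Gaussian with covariance $\int_0^1\alpha\alpha^\top ds$. By \eqref{Elip}, the expectation in \eqref{G} is continuous in $\alpha$ for the $L^2$ norm. The supremum may therefore be taken over a dense sequence $\alpha_1=0,\alpha_2,\dots$ of processes with finite range. In particular, $\mathcal G(\tau)$ is $\F_\tau$-measurable.

Call $\tau\in(0,T)\setminus\{T-\delta\}$ \emph{regular} if
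\begin{equation}\label{regular}
\lim_{\eps\downarrow0}\frac1\eps\int_\tau^{\tau+\eps}\Big\{\sum_i\|G_i^s-G_i^\tau\|_2^2+\E|R(s)-R(\tau)|\Big\}ds=0.
\end{equation}
Almost every $\tau$ is regular, by Lebesgue's differentiation theorem for bounded Banach-valued functions. Let $\mathcal U(\tau,\eps,M)$ be the set of needles at $(\tau,\eps)$ with $|u-u^*|\le M\eps^{-1/2}$.

\begin{lemma}\label{expansion}
Let (A1)--(A2) hold, let $\tau$ be regular, and fix $M$. As $\eps\downarrow0$, uniformly in $u\in\mathcal U(\tau,\eps,M)$,
\[
J(u)-J(u^*)=\E\,\mathcal E(\tau,a^u)+o(1),\qquad a_i^u:=\int_\tau^{\tau+\eps}(u-u^*)(s)\,dW(s+i\delta).
\]
\end{lemma}

\begin{proof}
Constants may depend on $M$, and all error terms below are uniform in $u$. Write $v=u-u^*$ and $a=a^u$. Then $\int|v|^2ds\le M^2$, $\E|a|^4\le C$ and $\E_\tau a=0$. Put $\Lambda(s)=1+\sum_i(|X^*|+|w^*|)(s+i\delta)$, so that $\E\int_\tau^{\tau+\eps}\Lambda^2ds\to0$. For every $\eta>0$, (A1)--(A2) and Young's inequality give
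\begin{equation}\label{asym}
\begin{gathered}
|\Delta_i^uB|+|\Delta_i^u\Sigma|\le C(|v|+\Lambda),\qquad
|\Delta_i^u\sigma-S_i(\cdot+i\delta)v|\le\eta|v|+C_\eta\Lambda,\\
|\Delta_i^ul+\tfrac12\ip{R_i(\cdot+i\delta)v}v|\le\eta|v|^2+C_\eta\Lambda^2.
\end{gathered}
\end{equation}
Thus Lemma \ref{needle} applies with $d_2\le C$. With $F$ from that lemma,
\begin{equation}\label{split}
J(u)-J(u^*)=\E[\Gamma(F)-\Gamma(0)]+\E\int_0^T\{l(t,X^u,w)-l(t,X^u,w^*)\}dt.
\end{equation}

\emph{Step 1: the last term of \eqref{split}.} Its integrand vanishes outside $I_\eps$, and $\E\int_0^T\one_{I_\eps}|X^u-X^*|^2dt\le C\eps$. By the growth of $l_X$ and the Cauchy--Schwarz inequality, replacing $X^u$ by $X^*$ costs $O(\sqrt\eps)$. Now use \eqref{asym}, condition on $\F_s$, and apply \eqref{regular} with $|v|^2\le M^2/\eps$. The term becomes
\[
-\tfrac12\E\int_\tau^{\tau+\eps}\ip{R(\tau)v(s)}{v(s)}ds+o(1)=-\tfrac12\E\ip{R(\tau)a_0}{a_0}+o(1),
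\]
by It\^o's isometry.

\emph{Step 2: the free term.} Since $G_i^\tau(t)$ is $\F_{\tau+i\delta}$-measurable,
\[
G_i^\tau(t)a_i=\int_\tau^{\tau+\eps}G_i^\tau(t)v(s)\,dW(s+i\delta).
\]
Comparing with \eqref{Fbar} and using \eqref{asym}, we obtain
\[
\|\bar F-G^\tau a\|_2^2\le C\eta^2+C_\eta\E\int_\tau^{\tau+\eps}\Lambda^2ds+\frac C\eps\sum_i\int_\tau^{\tau+\eps}\|G_i^s-G_i^\tau\|_2^2ds.
\]
As $\eta$ is arbitrary, the left side is $o(1)$. Put $G_i^{\tau,\eps}=G_i^\tau\one_{(\tau+i\delta+\eps,T]}$. The process $G^{\tau,\eps}a$ is progressive, and $\|G^{\tau,\eps}a-G^\tau a\|_2\le C\sqrt\eps$. By \eqref{Fbar} and \eqref{Glip},
\[
\E\Gamma(F)=\E\Gamma(G^{\tau,\eps}a)+o(1).
\]

\emph{Step 3: separation of the jumps from the remaining noise.} Fix an integer $j$. Choose a Borel map $\varpi:\R^m\to\R^m$ with finite range and $|\varpi(e)-e|\le(1+|e|^2)/j$. Put $\bar a=(\varpi(a_0),\varpi(a_1))$. By \eqref{Glip} and \eqref{Elip}, replacing $a$ by $\bar a$ changes each of $\E\Gamma(G^{\tau,\eps}a)$ and $\E\Phi(\tau,a)$ by at most $C/j$.

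Let $c=(c_0,c_1)$ be one of the finitely many possible values of $\bar a$. Define a stopping time by
\[
\theta=\begin{cases}\tau+\eps&\text{if }\bar a_0\ne c_0,\\ \tau+\delta+\eps&\text{if }\bar a_0=c_0,\ \bar a_1\ne c_1,\\ T&\text{if }\bar a=c.\end{cases}
\]
The processes $G^{\tau,\eps}\bar a$ and $G^{\tau,\eps}c$ agree on $[0,\theta]$. By causality, $\Gamma(G^{\tau,\eps}\bar a)=\Gamma(G^{\tau,\eps}c)$ on $\{\bar a=c\}$. This event belongs to $\mathcal K_\eps$. By \eqref{Glip} and Lemma \ref{mix},
\[
\E[\Gamma(G^{\tau,\eps}c)-\Gamma(0)\,|\,\mathcal K_\eps]\longrightarrow\Phi(\tau,c)\quad\text{in }L^1,
\]
and this convergence does not involve $u$. Multiply by $\one_{\bar a=c}$, take expectations and sum over $c$. Letting $\eps\downarrow0$ and then $j\to\infty$ gives
\[
\E[\Gamma(G^{\tau,\eps}a)-\Gamma(0)]=\E\Phi(\tau,a)+o(1).
\]

The middle term of \eqref{EPhi} is a linear form with $\F_\tau$-measurable, square-integrable coefficients. Its value at $a$ has mean zero, because $\E_\tau a=0$. The three steps and \eqref{split} now prove the lemma.
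\end{proof}

\begin{theorem}[Exact gain]\label{gain}
Let (A1)--(A2) hold, let $u^*\in\mathcal U_{ad}$ be arbitrary, and let $\tau$ be regular. Put $\Pi(\eps,M)=\sup\{J(u)-J(u^*):u\in\mathcal U(\tau,\eps,M)\}$. Then
\begin{equation}\label{lower}
\sup_M\liminf_{\eps\downarrow0}\Pi(\eps,M)\ge\E\,\mathcal G(\tau).
\end{equation}
If $U$ is asymptotically conic, then
\begin{equation}\label{exact}
\sup_M\liminf_{\eps\downarrow0}\Pi(\eps,M)=\sup_M\limsup_{\eps\downarrow0}\Pi(\eps,M)=\E\,\mathcal G(\tau).
\end{equation}
\end{theorem}

\begin{proof}
Realize the auxiliary Brownian motions as
\[
\beta^i(s)=\eps^{-1/2}\big(W(\tau+i\delta+\eps s)-W(\tau+i\delta)\big),\qquad s\in[0,1].
\]
They are independent of each other and of $\F_\tau$. For a needle $u$, put $\alpha^u(s)=\sqrt\eps\,(u-u^*)(\tau+\eps s)$, so that $a^u=a[\alpha^u]$. Put also $\chi(s)=\sqrt\eps\,|u^*(\tau+\eps s)|$. Then $\E\int_0^1\chi^2ds=\E\int_\tau^{\tau+\eps}|u^*|^2ds\to0$.

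To prove \eqref{lower}, fix $k$. Choose a partition $A_1,\dots,A_k\in\F_\tau$ such that on $A_j$ the index $j$ maximizes $\hat\E\,\mathcal E(\tau,a[\alpha_j])$ among $1,\dots,k$. Let $\alpha=\sum_j\one_{A_j}\alpha_j$. For each of the finitely many values $e$ of $\alpha$, choose $v_\eps(e)\in U$ with $\sqrt\eps\,v_\eps(e)\to e$. Define a needle by
\[
u(\tau+\eps s)=\begin{cases}v_\eps(\alpha(s))&\text{if }\chi(s)\le1,\\ u^*(\tau+\eps s)&\text{otherwise.}\end{cases}
\]
For small $\eps$ it belongs to $\mathcal U(\tau,\eps,M)$ with $M=2+\sup|\alpha|$, and $|\alpha^u-\alpha|\le o(1)+M\chi$. Thus $a^u-a[\alpha]\to0$ in $L^2$. By Lemma \ref{expansion}, \eqref{Elip} and independence,
\[
J(u)-J(u^*)\longrightarrow\E\max_{j\le k}\hat\E\,\mathcal E(\tau,a[\alpha_j]).
\]
Monotone convergence as $k\to\infty$ gives \eqref{lower}.

Now let $U$ be asymptotically conic. For $0<\eta<1$ we have $\dist(v,U^\infty)\le\eta|v|+C_\eta$ on $U$. Hence every $u\in\mathcal U(\tau,\eps,M)$ satisfies
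\[
\dist(\alpha^u,U^\infty)\le2\chi+\eta M+C_\eta\sqrt\eps.
\]
Let $\bar\alpha$ be the image of $\alpha^u$ under a Borel nearest-point map onto $U^\infty$. Then $|\bar\alpha|\le2M$, and $a^u-a[\bar\alpha]\to0$ in $L^2$, uniformly in $u$. Up to a null set, $\bar\alpha$ is a nonanticipating functional of $W|_{[0,\tau]}$ and $\beta^0$. When the first argument is frozen, it is an element of $\mathcal A$. Therefore $\E_\tau\mathcal E(\tau,a[\bar\alpha])\le\mathcal G(\tau)$. Lemma \ref{expansion} and \eqref{Elip} give $\limsup_\eps\Pi(\eps,M)\le\E\,\mathcal G(\tau)$, which proves \eqref{exact}.
\end{proof}

To include needles of fixed height, we need a second adjoint process. Let $\mathcal VF$ be the solution of $V=F+\I[B_XV,\Sigma_XV]$. By the proof of Proposition \ref{forward}, $\mathcal V$ is bounded on $\LL^2$ and on $\LL^4$. Suppose that $F\in\LL^4$ vanishes on $[0,s]$ and that $\zeta\in L^4(\F_s)$ is scalar. Then $\mathcal VF$ vanishes on $[0,s]$, and uniqueness gives
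\begin{equation}\label{pull}
\mathcal V(\zeta F)=\zeta\,\mathcal VF.
\end{equation}
Under (A4) put $\Psi(\cdot,t)=\mathcal VL(\cdot,t)$, column by column, and
\[
P(t)=\E_t\int\Psi(s,t)^\top H_{XX}(s)\Psi(s,t)\m(ds).
\]
This is well defined because $H_{XX}\in\LL^2$. Defining the second adjoint by a conditional quadratic form follows \cite{DM13,FHT13}.

\begin{theorem}[Stochastic maximum principle]\label{SMP}
Let (A1) hold and let $u^*$ be optimal for Problem (P). The adjoint equation \eqref{adj} has a unique solution, and the following statements hold.

{\rm(i)} Under (A2), for a.e.\ $t$, almost surely,
\begin{equation}\label{new}
\hat\E\,\mathcal E\Big(t,\int_0^1\alpha\,d\beta^0,\int_0^1\alpha\,d\beta^1\Big)\le0\qquad\text{for all }\alpha\in\mathcal A.
\end{equation}

{\rm(ii)} Under (A3), for a.e.\ $t$, almost surely,
\begin{equation}\label{first}
\big\langle\mathcal H_u(t)+\E_t[\mathcal H_\mu(t+\delta)]\one_{t<T-\delta}+k_2(t),\ v-u^*(t)\big\rangle\le0\qquad\text{for all }v\in U.
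\end{equation}

{\rm(iii)} Under (A4), for each $v\in U$, for a.e.\ $t$, almost surely,
\begin{equation}\label{peng}
\sum_i\E_t\Big[\Delta_i^vH(t)+\tfrac12\ip{P(t+i\delta)\Delta_i^v\Sigma(t)}{\Delta_i^v\Sigma(t)}\Big]\le0.
\end{equation}
\end{theorem}

\begin{proof}
Solvability was shown after \eqref{adj}.

(i) Optimality and \eqref{lower} give $\E\,\mathcal G(t)\le0$ at every regular $t$. Since $\mathcal G(t)\ge0$, it vanishes almost surely.

(ii) For $u\in\mathcal U_{ad}$ put $u^\rho=u^*+\rho(u-u^*)$. By \eqref{BDG} and Gronwall's inequality, $\|X^{u^\rho}-X^*\|_2=O(\rho)$. By Lemma \ref{increment}, the first term of \eqref{incu} is then $o(\rho)$. Divide \eqref{incu} by $\rho$ and use the continuity and linear growth of $H_w$. This gives $\E\int_0^T\ip{H_w}{w-w^*}dt\le0$. Let $\Upsilon(t)$ be the first entry of the bracket in \eqref{first}. A shift of time in the delayed term gives
\begin{equation}\label{shift}
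\E\int_0^T\ip{H_w}{w-w^*}dt=\E\int_0^T\ip\Upsilon{u-u^*}dt.
\end{equation}
Take $u=v$ where $\ip\Upsilon{v-u^*}>0$, and $u=u^*$ elsewhere. Letting $v$ range over a countable dense subset of $U$ proves \eqref{first}.

(iii) Replace $v$ by the control equal to $v$ on $\{|u^*|\le j\}$ and to $u^*$ elsewhere, and still call it $v$. It suffices to treat this control for every integer $j$. Under either alternative in (A4), $\Delta_i^vB$ and $\Delta_i^v\Sigma$ belong to $L^4(dt\otimes d\mathbb P)$. Put $\Theta_i^s=L(\cdot,s+i\delta)\Delta_i^v\Sigma(s)$. Let $\tau$ be a Lebesgue point of the maps
\[
s\mapsto\E(|\Delta_i^vB(s)|^4+|\Delta_i^v\Sigma(s)|^4),\qquad s\mapsto\Delta_i^vH(s)\in L^1(\Omega),
\]
at which also $\eps^{-1}\int_\tau^{\tau+\eps}\|\Theta_i^s-\Theta_i^\tau\|_4^4ds\to0$. Almost every $\tau$ qualifies.

For $A\in\F_\tau$, let $u$ equal $v$ on $(\tau,\tau+\eps]\times A$ and $u^*$ elsewhere. In Lemma \ref{needle} we have $d_4=O(\sqrt\eps)$. Thus $Z_\eps=(X^u-X^*)/\sqrt\eps$ satisfies $\E|Z_\eps(t)|^4\le C$.

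Consider the second term of \eqref{incu}. Replacing $X^u$ by $X^*$ changes it by at most
\[
C\E\int_0^T\one_{I_\eps}\big(\Lambda'+\sqrt\eps|Z_\eps|\big)\sqrt\eps|Z_\eps|\,dt=o(\eps),
\]
where $\Lambda'$ is a fixed square-integrable process. This term therefore equals $\eps\sum_i\E[\one_A\Delta_i^vH(\tau)]+o(\eps)$.

For the first term, let $\gamma_i=\eps^{-1/2}(W(\tau+i\delta+\eps)-W(\tau+i\delta))$ and $\Theta_i^{\tau,\eps}=\Theta_i^\tau\one_{(\tau+i\delta+\eps,T]}$. Then $\Theta_i^{\tau,\eps}\to\Theta_i^\tau$ in $\LL^4$. By \eqref{Fbar}, It\^o's isometry and the choice of $\tau$,
\[
\Big\|F/\sqrt\eps-\one_A\sum_i\gamma_i\Theta_i^{\tau,\eps}\Big\|_2\to0.
\]
Taylor's formula in the equation for $X^F=X^u$ gives $\|X^u-X^*-\mathcal VF\|_2\le C\|X^u-X^*\|_4^2=O(\eps)$. By \eqref{pull} and H\"older's inequality,
\[
\Big\|Z_\eps-\one_A\sum_i\gamma_iV_i\Big\|_2\to0,\qquad
V_i:=\mathcal V\Theta_i^\tau=\Psi(\cdot,\tau+i\delta)\Delta_i^v\Sigma(\tau)\in\LL^4.
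\]
For $\zeta\in L^2(\F_T)$, Lemma \ref{mix} gives $\E[\gamma_i\gamma_{i'}\zeta]\to\one_{i=i'}\E\zeta$. Apply this to $\zeta=\one_A\int\ip{QV_i}{V_{i'}}d\m$, with $Q$ any bounded measurable matrix process. Since $Z_\eps Z_\eps^\top$ is bounded in $\LL^2$, it follows that
\[
Z_\eps Z_\eps^\top\rightharpoonup\one_A\sum_iV_iV_i^\top\quad\text{weakly in }\LL^2.
\]
Finally, $\mathcal W(t,X^u)=\eps\ip{Q_\eps Z_\eps}{Z_\eps}$ with $Q_\eps=\int_0^1(1-s)H_{XX}(t,X^*+s\sqrt\eps Z_\eps,w^*)ds$. By dominated convergence, $Q_\eps\to\frac12H_{XX}$ in $\LL^2$. Hence $(J(u)-J(u^*))/\eps$ converges to the expectation of $\one_A$ times the left side of \eqref{peng} at $\tau$. This limit is nonpositive for every $A\in\F_\tau$, which proves (iii).
\end{proof}

When there is no second jump, \eqref{new} yields an inequality for each jump size. The proof is a martingale version of the classical two-slope variation of Weierstrass.

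\begin{corollary}\label{weier}
Let (A1)--(A2) hold and let $u^*$ be optimal. Put $U^\pm=U^\infty\cup(-U^\infty)$.

{\rm(a)} For a.e.\ $t>T-\delta$, and for a.e.\ $t\in(0,T)$ if $S_1=0$, almost surely
\begin{equation}\label{W}
\E_t\int\mathcal W(s,X^{G_0^te}(s))\m(ds)\le\tfrac12\ip{R(t)e}e\qquad\text{for all }e\in U^\pm.
\end{equation}

{\rm(b)} Suppose that $h$ does not depend on $\lambda$, and that $S_0,R_0$ have almost sure left limits at $T$. Then almost surely
\begin{equation}\label{terminal}
\mathcal W\big(T,X^*(T)+(S_0(T-)e,0,0,0,0,0)\big)\le\tfrac12\ip{R_0(T-)e}e\qquad\text{for all }e\in U^\pm.
\end{equation}
\end{corollary}

\begin{proof}
(a) Here $\mathcal E$ depends only on $a_0$. Let $e\in U^\infty$ and $\rho\in(0,1)$. Choose $c$ so that $\{\beta^0(1)>c\}$ has probability $\rho$. It\^o's formula gives
\[
\one_{\beta^0(1)>c}-\rho=\int_0^1\gamma\,d\beta^0,\qquad
\gamma(s)=\frac1{\sqrt{2\pi(1-s)}}\exp\Big(-\frac{(c-\beta^0(s))^2}{2(1-s)}\Big)\ge0.
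\]
Use $\alpha=(\gamma\wedge j)e$ in \eqref{new} and let $j\to\infty$. We obtain
\[
\rho\,\mathcal E(t,(1-\rho)e)+(1-\rho)\,\mathcal E(t,-\rho e)\le0.
\]
By Lemma \ref{increment} and \eqref{stab}, $\E|\mathcal E(t,se)|=o(|s|)$ as $s\to0$. Dividing by $\rho$ and letting $\rho\downarrow0$ gives $\mathcal E(t,e)\le0$. Dividing by $1-\rho$ and letting $\rho\uparrow1$ gives $\mathcal E(t,-e)\le0$. By continuity, one null set serves for all $e$.

(b) Fix $e$, put $F=G_0^te$, and let $t\uparrow T$ through times at which \eqref{W} holds. By \eqref{stab}, $\E|X^F(s)-X^*(s)|^2\le C\one_{s>t}$. Hence $\E\int_0^T|\mathcal W(s,X^F)|ds\to0$, and \eqref{BDG} gives $X^F(T)-X^*(T)-F(T)\to0$ in $L^2$. Here $F(T)=(S_0(t)e,0,0,0,0,\psi_2(T,t)e)$. The integral in \eqref{W} therefore converges in $L^1$ to the left side of \eqref{terminal}. So does its conditional expectation, because $\F_{T-}=\F_T$. Continuity in $e$ completes the proof.
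\end{proof}

\subsection{Verification theorem}

Theorem 4.2 of \cite{LS} requires both $\mathcal H$ and $h$ to be concave. If the control can move every state coordinate at no quadratic cost near $T$, concavity of $h$ in $x$ can be replaced by a condition that is also necessary. This is a version of concavification for delay systems.

\begin{theorem}
Let (A1)--(A3) hold, with $R_0(T-)=0$ and $S_0(T-)U^\pm=\R^n$ almost surely. Let $h=h_1(x)+h_2(y,z,\kappa,\nu)$ with $h_2$ concave. Let $u^*\in\mathcal U_{ad}$, and suppose that its Hamiltonian $\mathcal H$ is concave in $(X,w)$ for a.e.\ $(t,\omega)$ with $t<T$. Then $u^*$ is optimal if and only if \eqref{first} holds and, almost surely,
\begin{equation}\label{contact}
h_1(x)\le h_1(x^*(T))+\ip{\nabla h_1(x^*(T))}{x-x^*(T)}\qquad\text{for all }x\in\R^n.
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{SMP}(ii) and Corollary \ref{weier}(b). Conversely, \eqref{contact} and the concavity of $h_2$ give $\mathcal W(T,\cdot)\le0$. For $t<T$, $H$ is concave because $H-\mathcal H$ is linear. Thus \eqref{incu} gives $J(u)-J(u^*)\le\E\int_0^T\ip{H_w}{w-w^*}dt$. This is nonpositive by \eqref{shift} and \eqref{first}.
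\end{proof}

\section{From the BSVIE to an ABSDE}

We first recall the adjoint equation (4.1) of \cite{LS}. Its unknown $\bar Y=(Y^1,\dots,Y^4)$ corresponds to $\bar X=(x,y,z,\kappa)$. Put $\bar Y(T)=h_{\bar X}$ and $\bar\phi(s,t)=\int_t^s\phi_1(s,r)dr$. The M-solution condition says that $Z^j(s,t)=\D_tY^j(s)$ for $t<s$. After conditioning on $\F_t$, the equation reads
\begin{equation}\label{LSadj}
\bar Y(t)=l_{\bar X}(t)+b_{\bar X}(t)^\top\bar p(t)+\sigma_{\bar X}(t)^\top\bar q(t),\qquad t<T,
\end{equation}
where
\begin{align*}
\bar p(t)=\E_t\int_{(t,T]}\Big\{&Y^1(s)+\one_{s>t+\delta}Y^2(s)+\bar\phi(s,t)^\top Y^3(s)\\
&+\int_t^s\psi_1(s,r)^\top Z^4(s,r)dr\Big\}\m(ds),\\
\bar q(t)=\E_t\int_{(t,T]}\Big\{&Z^1(s,t)+\one_{s>t+\delta}Z^2(s,t)+\bar\phi(s,t)^\top Z^3(s,t)\\
&+\int_t^s\D_t\big(\psi_1(s,r)^\top Z^4(s,r)\big)dr\Big\}\m(ds).
\end{align*}
Conversely, a solution of \eqref{LSadj} determines the remaining values $Z(t,s)$, $s\ge t$, uniquely by martingale representation.

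\begin{theorem}\label{ABSDE}
Let (A1) hold and let $u^*\in\mathcal U_{ad}$.

{\rm(a)} Equation (4.1) of \cite{LS} has a unique square-integrable adapted M-solution.

{\rm(b)} Put $f(s)=\mathcal H_x(s)+k_1(s)+\E_s[\mathcal H_y(s+\delta)]\one_{s<T-\delta}$, with $k_1$ as in \eqref{k}. The pair $(p,q)$ satisfies the ABSDE
\begin{equation}\label{absde}
p(t)=h_x+\E_{T-\delta}[h_y]\one_{t<T-\delta}+\int_t^Tf(s)ds-\int_t^Tq(s)dW(s),\qquad t<T.
\end{equation}

{\rm(c)} If $\phi_1$ is deterministic, then $\bar Y=\mathcal H_{\bar X}$ and $(\bar p,\bar q)=(p,q)$.
\end{theorem}

\begin{proof}
(a) We check the hypothesis of Proposition \ref{back}. For the term with two derivatives, two applications of \eqref{iso} give
\[
\E\int_0^s\!\!\int_0^r\big|\D_t\big(\psi_1(s,r)^\top Z^4(s,r)\big)\big|^2dt\,dr
\le C\E\int_0^s|Z^4(s,r)|^2dr\le C\E|Y^4(s)|^2.
\]
Each other term needs at most one application.

(b) The first components of \eqref{adj} are
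\[
p(t)=\E_t\Big[h_x+h_y\one_{t<T-\delta}+\int_t^Tf(s)ds\Big],\qquad
q(t)=\D_th_x+\one_{t<T-\delta}\D_th_y+\int_t^T\D_tf(s)ds.
\]
By the stochastic Fubini theorem,
\[
\int_t^Tq\,dW=h_x-\E_th_x+\one_{t<T-\delta}(\E_{T-\delta}h_y-\E_th_y)+\int_t^T(f(s)-\E_tf(s))ds.
\]
Adding $p(t)$ gives \eqref{absde}.

(c) Insert \eqref{k} in the formulas for $p,q$ in (b) and interchange the time integrals. For $t<r$ we have $\E_t\E_r=\E_t$ and $\D_t\E_r=\D_t$, and a deterministic $\phi_1$ commutes with $\D_t$. We obtain the formulas for $\bar p,\bar q$ with $\mathcal H_{\bar X}$ in place of $\bar Y$. So $\mathcal H_{\bar X}$ solves \eqref{LSadj}, and (a) identifies it with $\bar Y$.
\end{proof}

\begin{remark}
For deterministic $\phi_1$, Theorem \ref{SMP}(ii) is thus Theorem 4.1 of \cite{LS} without its solvability hypothesis. For random $\phi_1$, the process called $p$ in \cite{LS} contains the term $\bar\phi(T,t)^\top\E_th_z$, which need not be adapted. The pair in \eqref{absde} takes its place. Part (b) requires neither constant $\bar\phi$ nor deterministic $\psi_1$.
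\end{remark}

\section{Applications}

\subsection{Bounded coefficients}

Hypothesis (H3.1)(i) of \cite{LS} asks that the coefficients and their derivatives be bounded. In that setting the new condition gives an additional first-order equation.

\begin{proposition}
Let (A1) hold, let $\sigma,l,h$ be bounded, and let $h$ be independent of $\lambda$. If $u^*$ is optimal, then for a.e.\ $t$, almost surely,
\begin{equation}\label{goh}
\Big\langle\E_t\int_t^T\psi_2(s,t)^\top\mathcal H_\lambda(s)ds,\ e\Big\rangle=0\qquad\text{for all }e\in U^\infty.
\end{equation}
If moreover $U^\infty$ spans $\R^m$ and $\lambda(t)=\int_{(t-\delta)^+}^tu\,dW$, then $\mathcal H_\lambda=0$ almost everywhere along the optimal pair. In that case the Malliavin term of \eqref{first} vanishes.
\end{proposition}

\begin{proof}
Assumption (A2) holds with $S_0=S_1=0$ and $\mathbf R=0$. Let $\pi$ be the left side of \eqref{goh}. By \eqref{EPhi} and \eqref{W}, $\Phi(t,\rho e)\le\rho\pi$ for all real $\rho$. Since $\Phi$ is bounded, $\pi=0$.

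In the second case, $\E_t\int_t^{(t+\delta)\wedge T}\mathcal H_\lambda ds=0$ for a.e.\ $t$, hence for every $t$ by continuity in $L^2$. Suppose that $\mathcal H_\lambda=0$ on $(t_1,T)$, which is trivially true for $t_1=T$. On $[(t_1-\delta)^+,t_1]$ we then have $\int_0^t\mathcal H_\lambda ds=\E_t\int_0^{t_1}\mathcal H_\lambda ds$. This is a continuous martingale of finite variation, so it is constant on that interval. Backward induction completes the proof.
\end{proof}

\subsection{An example with noisy memory}

Let $n=m=1$, $U=\R$, $\delta<T$, $\varsigma=0$ and $b=\sigma=h=0$. Consider
\[
J(u)=\E\int_0^T\Big\{f(\lambda(t))-\frac R2u(t)^2\Big\}dt,\qquad \lambda(t)=\int_{(t-\delta)^+}^tu(s)dW(s).
\]
Here $R>0$, and $f\ge0$ is smooth, not identically zero, and compactly supported in $\R\setminus\{0\}$. Assumptions (A1)--(A4) hold.

For $u^*=0$ we have $Y=0$ and $P=0$. Condition \eqref{first} holds, and \eqref{peng} reads $-Rv^2/2\le0$, which is strict for $v\ne0$. Both conditions therefore accept $u^*=0$ for every $R>0$.

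On the other hand, $\mathcal E(t,a)=(\delta\wedge(T-t))f(a_0)-Ra_0^2/2$. By the argument of Corollary \ref{weier}(a), condition \eqref{new} is equivalent to
\begin{equation}\label{threshold}
R\ge2\delta\sup_{e\ne0}\frac{f(e)}{e^2}.
\end{equation}
This is the exact threshold for optimality. Indeed, under \eqref{threshold},
\[
\E\int_0^Tf(\lambda)dt\le\frac R{2\delta}\int_0^T\E\int_{(t-\delta)^+}^tu(s)^2ds\,dt\le\frac R2\E\int_0^Tu^2dt,
\]
so $J(u)\le0=J(0)$.

\subsection{An example with point delay in the control}

Let $n=2$, $U=\R$, $T=2\delta$, $l=0$, and let the initial paths vanish. Consider
\[
dx_1(t)=\one_{t<\delta}u(t)dW(t),\qquad dx_2(t)=u(t-\delta)dW(t).
\]
Let $h=h(x_1,x_2)$ be deterministic and $C^2$ with bounded second derivatives, with $h(0)=0$ and $\nabla h(0)=0$. For $u^*=0$ we have $\mathcal E(t,a)=h(a)$ if $t<\delta$, and $\mathcal E(t,a)=0$ if $t>\delta$. For any control,
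\[
x(T)=\Big(\int_0^\delta u(s)dW(s),\int_0^\delta u(s)dW(s+\delta)\Big).
\]
Brownian scaling and truncation give $\sup J=\mathcal G(t)$ for $t<\delta$. Thus, for every such $h$, the zero control is optimal if and only if it satisfies \eqref{new}. Two choices of $h$ explain the form of that condition.

If $h=x_1x_2$, then $\mathcal G=0$, because the second jump is centred given $\beta^0$. So $u^*=0$ is optimal although $\mathcal E(t,(1,1))>0$ for $t<\delta$. Hence \eqref{new} cannot be replaced by $\mathcal E\le0$ when the delayed control enters the diffusion.

If $h=(1-\cos x_2)\sin x_1$, then $Y=0$ and $P=0$, so \eqref{first} and \eqref{peng} hold. Also, $\mathcal E$ vanishes on both axes, and every deterministic $\alpha$ gives zero in \eqref{new}. Now take $\alpha=1$ on $[0,\frac12]$ and $\alpha=j\one_{\sin\beta^0(1/2)<0}$ on $(\frac12,1]$. As $j\to\infty$,
\[
\hat\E\,h(a[\alpha])\longrightarrow(1-e^{-1/4})\,\hat\E\big(\sin\beta^0(\tfrac12)\big)^+>0.
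\]
So $u^*=0$ is not optimal. Condition \eqref{new} detects this through the dependence between the first jump and the variance of the second.

\section{Concluding remarks}

For bounded kernels, the first-order maximum principle for extended mixed delays holds without a solvability assumption. Under (A2), an unbounded control domain imposes the further condition \eqref{new}, which tests the data at a finite distance from the optimal trajectory. The examples show that it is not a consequence of the first-order condition and Peng's inequality.

The condition gives no information for bounded $U$, and (A1) excludes control costs of superquadratic growth. The converse in Theorem \ref{gain} concerns the leading-order gain of needles on one interval with height $O(\eps^{-1/2})$. It does not assert global optimality. It would be of interest to treat diffusions whose linear growth in the control depends on the state, where the jump would solve a nonlinear equation in the fast time scale.

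\begin{thebibliography}{99}

\bibitem{AOPU} K. Aase, B. \O ksendal, N. Privault, J. Ub\o e, White noise generalizations of the Clark--Haussmann--Ocone theorem with application to mathematical finance, \emph{Finance Stoch.} 4 (2000), 465--496.

\bibitem{C00} J. N. Carpenter, Does option compensation increase managerial risk appetite?, \emph{J. Finance} 55 (2000), 2311--2331.

\bibitem{CW10} L. Chen, Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, \emph{Automatica} 46 (2010), 1074--1080.

\bibitem{DMOR} K. R. Dahl, S.-E. A. Mohammed, B. \O ksendal, E. E. R\o se, Optimal control of systems with noisy memory and BSDEs with Malliavin derivatives, \emph{J. Funct. Anal.} 271 (2016), 289--329.

\bibitem{DM13} K. Du, Q. Meng, A maximum principle for optimal control of stochastic evolution equations, \emph{SIAM J. Control Optim.} 51 (2013), 4343--4362.

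\bibitem{FHT13} M. Fuhrman, Y. Hu, G. Tessitore, Stochastic maximum principle for optimal control of SPDEs, \emph{Appl. Math. Optim.} 68 (2013), 181--217.

\bibitem{GM} G. Guatteri, F. Masiero, Stochastic maximum principle for equations with delay: going to infinite dimensions to solve the non-convex case, arXiv:2306.07422.

\bibitem{H25} Y. Hamaguchi, Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: an infinite dimensional approach, arXiv:2503.07514.

\bibitem{LS} X. Li, J. Shi, The optimal control problem of stochastic differential system with extended mixed delays and applications, arXiv:2601.10990.

\bibitem{MS} W. Meng, J. Shi, A global maximum principle for the stochastic optimal control problem with delay, arXiv:1911.02239.

\bibitem{MSWZ} W. Meng, J. Shi, T. Wang, J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, arXiv:2302.03339.

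\bibitem{P90} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{PY09} S. Peng, Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.

\bibitem{Ph05} H. Pham, On some recent aspects of stochastic control and their applications, \emph{Probab. Surv.} 2 (2005), 506--549.

\bibitem{R13} C. Reichlin, Utility maximization with a given pricing measure when the utility is not necessarily concave, \emph{Math. Financ. Econ.} 7 (2013), 531--556.

\bibitem{SY78} C. Stricker, M. Yor, Calcul stochastique d\'ependant d'un param\`etre, \emph{Z. Wahrsch. Verw. Gebiete} 45 (1978), 109--133.

\bibitem{WY} T. Wang, J. Yong, Spike variations for stochastic Volterra integral equations, arXiv:2205.13486.

\bibitem{Y08} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, \emph{Probab. Theory Related Fields} 142 (2008), 21--77.

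\bibitem{YZ99} J. Yong, X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}
\end{document}
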